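# Privacy of INO-SGD by Counting Total Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

*Individualized differential privacy* (IDP) gives each data owner its own privacy guarantee. The INO-SGD algorithm of Tian et al. (2026) reweights gradients by the rank of their losses, and their main theorem says that this costs no owner any additional privacy. Their proof computes the change in each weight when a datum is inserted and arranges these changes into a telescoping sum. In this paper, we show that no individual change needs to be computed: *no weight decreases, and the total weight does not depend on the ranking*. The sensitivity bound then takes one line. We also replace the sampled Gaussian estimate that their proof cites with a short derivative bound, so the whole argument needs only textbook facts. The published statement omits the parameter restrictions of that estimate and is false without some restriction. We prove a guarantee for all parameters, which yields the published formula for exactly those parameters at which it is valid.

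## 1 Introduction

Private training usually limits the influence of each datum by clipping its gradient, and then hides that influence with Gaussian noise (Abadi et al., 2016). When data owners ask for different levels of protection, *individualized DP-SGD* (IDP-SGD) gives each owner its own sampling rate or clipping threshold (Boenisch et al., 2023). Tian et al. (2026) show that this can leave the more private owners poorly served by the model. Their remedy, ***individualized noisy ordered SGD* (INO-SGD)**, sorts each batch by loss and down-weights the gradients near the end.

Sorting makes privacy harder to analyze, because **inserting one datum can change the weights of all the others**. Their privacy theorem (Thm. 3.3 there) nevertheless gives INO-SGD the same guarantee as IDP-SGD. We are aware of no proof other than theirs, which combines a term-by-term sensitivity calculation with a cited estimate for the sampled Gaussian mechanism.

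We first ask: **(I) can the sensitivity be bounded without calculating how the weights change?** Sec. 3.2 does so. **When every change is non-negative, the sum of the absolute changes is the change in the total**, and the total is a single integral. This replaces the entire calculation of Tian et al., and a reader who accepts their citations for the accounting needs nothing more.

The cited estimate, however, has a long proof and hypotheses that their statement leaves out. We therefore also ask: **(II) can the accounting be done briefly and from scratch?** Sec. 3.3 does this too, under weaker hypotheses.

## 2 Background and Related Works

### 2.1 Individualized Rényi Differential Privacy

Each datum $d$ has an owner $o(d)\in[N]$. Owner $n$ has a sampling rate $q_n\in(0,1]$ and a clipping threshold $C_n>0$. We abbreviate $C_{o(d)}$ to $C_d$. For $\alpha>1$, the *Rényi divergence* between densities is
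$$\mathfrak D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int P^\alpha Q^{1-\alpha}.$$

**Definition 2.1 (IRDP).** An algorithm $\mathcal A$ satisfies *$(\boldsymbol\alpha,\bar{\boldsymbol\epsilon})$-individualized Rényi DP* if $\mathfrak D_{\alpha_n}(\mathcal A(D)\|\mathcal A(D'))\le\bar\epsilon_n$ whenever $D'$ is obtained from $D$ by adding or removing one datum of owner $n$.

### 2.2 The INO-SGD Algorithm

Fix a non-increasing *tail importance function* (TIF) $f_{\rm tail}:[0,\gamma]\to[0,1]$. For a batch $B$, let $\Gamma(B)=\sum_{d\in B}C_d$. Starting from a data-independent $\boldsymbol\theta_0\in\mathbb R^r$, each iteration $t\in[T]$ does the following.

1. Form $B$ by including each datum $d$ independently with probability $q_{o(d)}$.
2. Clip each gradient $\nabla\ell(\boldsymbol\theta_{t-1};d)$ to a vector $\bar{\mathbf g}_d$ with $\|\bar{\mathbf g}_d\|\le C_d$.
3. In descending order of loss, assign the data of $B$ consecutive intervals of lengths $C_d$ that fill $[0,\Gamma(B)]$.
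4. Let $\rho_d$ be the average, over the interval of $d$, of the *batch importance function* (BIF)
$$f_t(c)=\begin{cases}1,&c\le\Gamma(B)-\gamma,\\ f_{\rm tail}(c-\Gamma(B)+\gamma),&\text{otherwise.}\end{cases}$$
5. With $\mathbf G(B)=\sum_{d\in B}\rho_d\bar{\mathbf g}_d$, draw $\mathbf y_t\sim\mathcal N(\mathbf G(B),\sigma^2\mathbf I)$ and set $\boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\eta\,\mathbf y_t/b$.

The output is $\boldsymbol\theta_T$. We use two conventions that are implicit in the original proof. Ties in loss are broken by a fixed order on data. The nominal batch size $b$, like the learning rate $\eta$, is a public positive constant (see App. B).

Thm. 3.3 of Tian et al. (2026) states that, for every TIF, INO-SGD satisfies IRDP with
$$\bar\epsilon_n=2T\alpha_nq_n^2C_n^2/\sigma^2.\tag{1}$$

### 2.3 Existing Arguments and Relevance to This Work

**(1) The original sensitivity proof.** Tian et al. (2026, App. C.3.1) fix the rank of the inserted datum and treat it separately from its predecessors. They relate the old and new BIFs by a shift, rewrite each predecessor's gain as a difference of two integrals over new windows, telescope, and cancel the last window against the inserted datum's own term. We keep their observation that weights can only rise, and their use of the triangle inequality. We need none of the other steps.

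**(2) Monotonicity and conservation.** The device we use instead is classical. Crandall & Tartar (1980) use it to show that order-preserving maps that preserve the integral are nonexpansive in $L^1$. Our masses in Sec. 3.2 are also marginal contributions in a convex game, whose monotonicity is familiar from Shapley (1971) and Sprumont (1990). We invoke no result from these works.

**(3) The sampled Gaussian mechanism.** Eq. (1) comes from Mironov et al. (2019, Thm. 11). For sampling rate $q$, sensitivity $C$ and $\tilde\sigma=\sigma/C$, they bound the Rényi divergence of one step by $2\alpha q^2/\tilde\sigma^2$, provided that
$$q\le\tfrac15,\quad\tilde\sigma\ge4,\quad 1<\alpha\le\tfrac12\tilde\sigma^2L-2\ln\tilde\sigma,\quad \alpha\le\frac{\frac12\tilde\sigma^2L^2-\ln5-2\ln\tilde\sigma}{L+\ln(q\alpha)+1/(2\tilde\sigma^2)},\tag{2}$$
where $L=\ln\big(1+\frac1{q(\alpha-1)}\big)$. Their proof compares the two directions of the divergence by symmetrization, splits an integral at a threshold, and bounds the tail in three cases. Related estimates use Taylor expansion (Steinke, 2022; Birrell et al., 2024).

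We borrow the conditioning argument of Mironov et al. (2019, Thm. 4) and the usual composition argument (Abadi et al., 2016; Mironov, 2017), and write both out. For the estimate itself we use the standard technique of Gaussian interpolation. Chourasia et al. (2021) similarly differentiate Rényi divergences along a diffusion, for a different privacy problem.

## 3 Methodology

### 3.1 Privacy Guarantee of INO-SGD

For $v\ge0$ and $Z\sim\mathcal N(0,1)$, define
$$X_v=e^{\sqrt vZ-v/2},\qquad F_\beta(v)=\mathbb E\big[(1-q+qX_v)^\beta\big],$$
$$R(\alpha,q,v)=\frac{\ln\max\{F_\alpha(v),F_{1-\alpha}(v)\}}{\alpha-1},\qquad \kappa(\alpha,q,v)=v+q(\alpha-1)(e^{\alpha v}-1).$$
Here $X_v$ is the likelihood ratio of $\mathcal N(\sqrt v,1)$ to $\mathcal N(0,1)$. Thus $R$ is the larger of the two Rényi divergences between $(1-q)\mathcal N(0,1)+q\mathcal N(\sqrt v,1)$ and $\mathcal N(0,1)$.

**Theorem 3.1 (Privacy of INO-SGD).** *Fix any TIF, any $T$ and any orders $\alpha_n>1$. Let $v_n=C_n^2/\sigma^2$.*

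*(a) INO-SGD satisfies $(\boldsymbol\alpha,\bar{\boldsymbol\epsilon})$-IRDP with $\bar\epsilon_n=T\,R(\alpha_n,q_n,v_n)$.*

*(b) This value is at most $2T\alpha_nq_n^2C_n^2/\sigma^2$ whenever $\kappa(\alpha_n,q_n,v_n)\le\ln4$, and in particular whenever owner $n$'s parameters satisfy Cond. (2).*

The theorem follows from Lemmas 3.3 and 3.4 below by conditioning on the other data and composing over iterations (App. A.1). The next proposition, proven in App. A.3, shows that our formulation gives up no valid parameter choice of the published theorem.

**Proposition 3.2 (Exact range of Eq. (1)).** *Fix $(\alpha_n,q_n,v_n)$. The guarantee (1) holds for owner $n$ for all $T$, learning problems and TIFs if and only if $R(\alpha_n,q_n,v_n)\le2\alpha_nq_n^2v_n$, in which case it follows from Thm. 3.1(a). If $q_n<1/2$, this inequality fails for all sufficiently large $\alpha_n$.*

### 3.2 Sensitivity from the Total Weight

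This is the only part of the proof that concerns the reweighting. Fix the current model, so that the clipped gradients and the relative order of any two data are fixed.

**Lemma 3.3 (Sensitivity).** *If $a\notin B$ and $B'=B\cup\{a\}$, then $\|\mathbf G(B')-\mathbf G(B)\|\le C_a$.*

*Proof.* Measure position from the low-loss end, $x=\Gamma(B)-c$. Every BIF then becomes the same non-decreasing function $h$, where $h(x)=f_{\rm tail}(\gamma-x)$ for $x<\gamma$ and $h(x)=1$ otherwise. The *mass* $m_d(B)=\rho_dC_d$ is the integral of $h$ over the interval of $d$. Set $m_a(B)=0$.

- **No mass decreases.** Inserting $a$ leaves each existing interval in place or translates it towards larger $x$. Also $m_a(B')\ge0$.
- **The masses in any batch $B$ sum to $\int_0^{\Gamma(B)}h$**, because the intervals fill $[0,\Gamma(B)]$.

Since $\mathbf G(B)=\sum_d m_d(B)\,\bar{\mathbf g}_d/C_d$ and $\|\bar{\mathbf g}_d/C_d\|\le1$,
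$$\|\mathbf G(B')-\mathbf G(B)\|\le\sum_{d\in B'}\big(m_d(B')-m_d(B)\big)=\int_{\Gamma(B)}^{\Gamma(B)+C_a}h\le C_a.\qquad\square$$

**The INO-SGM mechanism.** The proof uses only that $\|\bar{\mathbf g}_d\|\le C_d$ and that the vectors and the relative order do not depend on the batch. It therefore applies unchanged to arbitrary bounded vectors ranked by arbitrary scores. With $T=1$, App. A.1 then also proves the privacy of the general mechanism INO-SGM (Tian et al., 2026, Thm. 3.4).

### 3.3 Accounting from One Derivative

Two facts about $F_\beta$ remain to be shown: it is non-decreasing, so that the largest shift is the worst one, and it grows slowly. One derivative gives both facts, for both directions of the divergence.

**Lemma 3.4 (Sampled Gaussian moments).** *Let $\alpha>1$, $q\in(0,1]$ and $\beta\in\{\alpha,1-\alpha\}$. For all $v>0$,*
$$0\le F_\beta'(v)\le\tfrac12\alpha(\alpha-1)q^2e^{\kappa(\alpha,q,v)}.$$
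*Consequently, $R(\alpha,q,v)\le\frac12e^{\kappa(\alpha,q,v)}\alpha q^2v$.*

The proof is in App. A.2. Differentiating in $v$ amounts to differentiating $(1-q+qx)^\beta$ twice in $x$. This produces the factor $q^2\beta(\beta-1)$, which equals $q^2\alpha(\alpha-1)$ for either value of $\beta$.

## 4 Conclusion and Discussion

INO-SGD is private because inserting a datum lowers no mass and raises the total mass by at most that datum's clipping threshold. Any reweighting rule with these two properties has the same guarantee, by the same proof.

The condition $\kappa\le\ln4$ is sufficient for Eq. (1) but not necessary, and outside it one should use Thm. 3.1(a). We do not revisit the results of Tian et al. on learning dynamics or on the optimization objective. App. B answers two further questions.

## A Additional Theoretical Results

### A.1 Proof and Discussions for Theorem 3.1

**Part (a).** Let $D'=D\cup\{a\}$ with $a\notin D$ and $o(a)=n$. Write $(\alpha,q,v)=(\alpha_n,q_n,v_n)$ and take $\beta\in\{\alpha,1-\alpha\}$.

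Consider one iteration with the current model fixed. Let $Q_B$ be the density of $\mathcal N(\mathbf G(B),\sigma^2\mathbf I)$, and let $B$ be the random batch drawn from $D$. Since $a$ is sampled independently of $B$, the noisy sum has the following densities under $D$ and $D'$ respectively:
$$Q=\mathbb E_B\,Q_B,\qquad P=\mathbb E_B\,P_B,\quad\text{where }P_B=(1-q)Q_B+qQ_{B\cup\{a\}}.$$
Under $Q_B$, the Gaussian likelihood ratio $Q_{B\cup\{a\}}/Q_B$ has the law of $X_{v_B}$, where
$$v_B=\|\mathbf G(B\cup\{a\})-\mathbf G(B)\|^2/\sigma^2\le v$$
by Lemma 3.3. The map $(x,y)\mapsto y(x/y)^\beta$ is jointly convex on $(0,\infty)^2$, being the perspective of the convex function $x^\beta$. Jensen's inequality and the monotonicity in Lemma 3.4 give
$$\int P^\beta Q^{1-\beta}\le\mathbb E_B\int P_B^\beta Q_B^{1-\beta}=\mathbb E_B\,F_\beta(v_B)\le F_\beta(v).\tag{3}$$

Now let $\mathbf P$ and $\mathbf Q$ be the joint densities of $(\mathbf y_1,\dots,\mathbf y_T)$ under $D'$ and $D$. Each is a product of one-step densities, and $\boldsymbol\theta_{t-1}$ is the same function of $\mathbf y_1,\dots,\mathbf y_{t-1}$ for both datasets. Integrating out $\mathbf y_T,\dots,\mathbf y_1$ in that order and using (3) each time yields
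$$\int\mathbf P^\beta\mathbf Q^{1-\beta}\le F_\beta(v)^T.$$
The choices $\beta=\alpha$ and $\beta=1-\alpha$ bound $\mathfrak D_\alpha(\mathbf P\|\mathbf Q)$ and $\mathfrak D_\alpha(\mathbf Q\|\mathbf P)$ by $T\,R(\alpha,q,v)$. Applying the same measurable map to two distributions cannot increase their Rényi divergence (van Erven & Harremoës, 2014), so the bounds also hold for $\boldsymbol\theta_T$.

**Part (b).** If $\kappa\le\ln4$, Lemma 3.4 gives $R\le2\alpha q^2v$. Under Cond. (2), we have $v=1/\tilde\sigma^2\le1/16$ and $2\alpha v\le L$. Hence
$$e^{\alpha v}-1\le\tfrac12(e^{2\alpha v}-1)\le\frac1{2q(\alpha-1)},$$
and so $\kappa\le\frac1{16}+\frac12<\ln4$. $\square$

*Remark.* We did not use the first or last inequality of Cond. (2). Moreover, since $\frac12e^{9/16}<0.88$, the constant $2$ in Eq. (1) can be replaced by $0.88$ throughout that range.

### A.2 Proof of Lemma 3.4

Write $X=X_v$, $\varphi(x)=(1-q+qx)^\beta$ and $j=\beta-2$. Differentiate under the expectation, and apply Gaussian integration by parts, $\mathbb E[Zg(Z)]=\mathbb E[g'(Z)]$, to $g=X\varphi'(X)$:
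$$F_\beta'(v)=\tfrac12\mathbb E\Big[X\varphi'(X)\Big(\frac Z{\sqrt v}-1\Big)\Big]=\tfrac12\mathbb E\big[X^2\varphi''(X)\big]=\tfrac12\alpha(\alpha-1)q^2\,\mathbb E\big[X^2(1-q+qX)^j\big]\ge0.$$
Because $1-q+qX$ lies between $1$ and $X$, all integrands grow at most exponentially in $|Z|$, locally uniformly in $v>0$. This justifies both operations. Dominated convergence also gives $F_\beta(v)\to F_\beta(0)=1$ as $v\to0$.

The factor $e^{-v}X^2$ is the likelihood ratio of $\mathcal N(2\sqrt v,1)$ to $\mathcal N(0,1)$, and shifting $Z$ by $2\sqrt v$ turns $X$ into $Y=e^{2v}X$. Therefore
$$\mathbb E\big[X^2(1-q+qX)^j\big]=e^v\,\mathbb E[M^j],\qquad M=1-q+qY.$$
Put $u=q(e^{\alpha v}-1)$. It remains to show that $\mathbb E[M^j]\le e^{(\alpha-1)u}$. We use the lognormal moments $\mathbb E[Y^\lambda]=e^{\lambda(\lambda+3)v/2}$, valid for all real $\lambda$.

- **Suppose $j\ge0$.** Then $\beta=\alpha\ge2$. Minkowski's inequality gives
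$$\|M\|_{\alpha-1}\le1-q+qe^{(\alpha+2)v/2}\le1+u\le e^u.$$
Since $j\le\alpha-1$, we get $\mathbb E[M^j]\le\|M\|_{\alpha-1}^j\le e^{(\alpha-1)u}$.

- **Suppose $j<0$.** The weighted AM–GM inequality gives $M\ge Y^q$. Using $q^2\le q$ and $j(j+3)=\alpha(\alpha-1)-2$,
$$\ln\mathbb E[M^j]\le\tfrac v2\,qj(qj+3)\le\tfrac v2\,qj(j+3)\le(\alpha-1)q\alpha v\le(\alpha-1)u.$$

This proves the derivative bound. Since $\kappa$ increases with $v$, integrating gives
$$F_\beta(v)\le1+\tfrac12\alpha(\alpha-1)q^2v\,e^{\kappa(\alpha,q,v)}.$$
The bound on $R$ follows from $\ln(1+x)\le x$. $\square$

### A.3 Proof of Proposition 3.2

Sufficiency is Thm. 3.1(a). For necessity, take $T=r=1$ and $f_{\rm tail}\equiv1$. Let one datum $a$ of owner $n$ have loss $\ell(\theta;a)=C_n\theta$, and let all other losses be zero. Then $y_1/\sigma$ has law $\mathcal N(0,1)$ without $a$, and law $(1-q_n)\mathcal N(0,1)+q_n\mathcal N(\sqrt{v_n},1)$ with $a$. The output $\theta_1$ is an invertible affine function of $y_1$, so the larger of its two divergences is exactly $R(\alpha_n,q_n,v_n)$.

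Finally, $F_\alpha(v)\ge q^\alpha\,\mathbb E[X_v^\alpha]=q^\alpha e^{\alpha(\alpha-1)v/2}$, so
$$R(\alpha,q,v)\ge\frac{\alpha v}2-\frac\alpha{\alpha-1}\ln\frac1q.$$
For $q<1/2$, this exceeds $2\alpha q^2v$ once $\alpha$ is large. $\square$

For example, $q_n=0.1$, $\sigma=4C_n$ and $\alpha_n=100$ give a divergence above $0.79$, whereas Eq. (1) would give $0.125$.

## B Other Questions

**1. Why must $b$ be public?**

Tian et al. set $b=\sum_nq_n|D_n|$, where $D_n$ is owner $n$'s dataset, and their proof treats division by $b$ as free. Suppose $b$ were recomputed for each neighboring dataset. Even with all losses zero, the outputs would be $r$-dimensional Gaussians with different variances. Their divergence is infinite or proportional to $r$, so no dimension-free bound could hold. Wang et al. (2026) study such normalization leaks in DP-SGD.

**2. Does the restriction on Eq. (1) affect numerical accounting for INO-SGD?**

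No. The numerical accountant of Mironov et al. (2019) evaluates $F_\alpha$ itself, and they show that $F_\alpha\ge F_{1-\alpha}$. It therefore computes $R$, and Thm. 3.1(a) justifies its use for INO-SGD at every order, sampling rate and noise scale.
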